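\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vth}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\nZ}[1]{\Vert #1\Vert_{\mathbb{Z}}}

\begin{document}
\title{Sharp Power Limits for Goodness-of-Fit Tests with Dependently Double-Truncated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Units born during $G$ years are recorded only if they die within a study of $s$ years. For such data, Toparkus and Wei{\ss}bach test exponential lifespans, uniform births and a Farlie-Gumbel-Morgenstern copula with a bivariate Kolmogorov-Smirnov statistic. We determine how far their test can be improved when $s/G$ is small. Let the lifespan distribution, conditional on a fixed range of ages, be at Kolmogorov distance $\delta\to0$ from the exponential family. With maximum likelihood estimates, their test needs of the order $(G/s)^4\delta^{-2}$ observations in the worst case. A weighted univariate statistic needs $(G/s)^2\delta^{-2}$, and no test attains a smaller order. If the birth density is unspecified, with Lipschitz logarithm, the optimal factor against local age effects is $(G/s)^4$. Spreading the same $s$ years optimally over two, three or four periods, within a span of $G$ years, changes it to $(G/s)^2$, $\log(G/s)$ and $1$. All orders come with matching upper and lower bounds. For the model fitted to German enterprise lifespans, we construct a non-exponential population with non-uniform births against which no 5\% test on 55{,}279 observations has power 17\%.
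\end{abstract}

\section{Introduction}

A lifespan is double-truncated if it enters the data only when it falls between two unit-specific limits. Under independent truncation, its distribution is estimated nonparametrically by Efron and Petrosian (1999), semiparametrically by Moreira and de U\~na-\'Alvarez (2010) and parametrically by Wei{\ss}bach and Wied (2022). Moreira et al.\ (2021) and Toparkus and Wei{\ss}bach (2025a) allow for dependence through a copula.

We take up the design of Toparkus and Wei{\ss}bach (2025b), henceforth TW. Births occur during $G$ years, and deaths are recorded during the following $s$ years. Their main hypothesis joins exponential lifespans and uniform births with the Farlie-Gumbel-Morgenstern (FGM) copula, and they derive the null limit of a bivariate Kolmogorov-Smirnov (KS) statistic. They do not study the power. They also point out that a rejection might be due to the births and not to the lifespans.

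Our contribution is the exact order, in $G/s$, of the sample size needed to detect non-exponential lifespans. Table \ref{tab} lists the results. The first two rows show that the test of TW can be improved by the factor $(G/s)^2$ in its own model, and by no more. The other rows give the price of dropping uniform births, and show how much of it a better schedule recovers. As a reference, the factor is $1$ if births are uniform and truncation is known to be independent, because all ages in $[s,G]$ are then selected with equal probability.

\begin{table}[ht]
\centering
\caption{Order of the number of observations needed, in units of $\delta^{-2}$, to detect Kolmogorov distance $\delta$ on a fixed age range. Here $s/G$ is small and $\delta\to0$. For unspecified births, the alternatives are the local age effects \eqref{local}.}\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
Births & Procedure & Study periods & Factor & Theorem\\ \midrule
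uniform & KS test of TW & 1 & $(G/s)^4$ & \ref{th2}\\
uniform & best test & 1 & $(G/s)^2$ & \ref{th1}\\ \midrule
unspecified & best test & 1 & $(G/s)^4$ & \ref{th3}\\
unspecified & best test and dates & 2 & $(G/s)^2$ & \ref{th3}\\
unspecified & best test and dates & 3 & $\log(G/s)$ & \ref{th3}\\
unspecified & best test and dates & $\ge4$ & $1$ & \ref{th3}\\
\bottomrule
\end{tabular}
\end{table}

The losses arise because, in a short study, the age at death almost determines the birthdate. Dependence can then be imitated by an age effect up to an error of order $s/G$. Probabilities of quadrants retain only a part of order $(s/G)^2$. If the births may change too, the error itself falls to $(s/G)^2$.

Neighbouring works assume independent truncation. Moreira et al.\ (2014) test the truncation distribution, and Emura et al.\ (2015) a simple hypothesis on the lifespan. Closest to our second setting, Escanciano and de U\~na-\'Alvarez (2026) test a parametric family with unspecified truncation distribution and derive the local power for a fixed design. Janssen (2000) shows that every omnibus test is weak in most directions. We know of no published bounds for dependent double truncation that are sharp in the length of the study.

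Several of our tools are borrowed. Random-sign mixtures and weighted quadratic statistics are standard in minimax testing (Ingster and Suslina, 2003). The treatment of lacunary sums follows the idea of Sidon's theorem (Zygmund, 1959, Chapter VI). Diophantine approximation governs boxcar deconvolution in Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006). Holford (2006) describes periodic confounding in age-period-cohort tables.

Section \ref{sec2} defines the model. Section \ref{sec3} treats uniform births and Section \ref{sec4} unspecified births. Section \ref{sec5} turns to the German enterprises.

\section{Population model, sampling design and alternatives}\label{sec2}

A unit with lifespan $X$ is born $T\in[0,G]$ years before the end of the birth period, so that it dies at the date $Y:=X-T$. It is observed if $Y\in W$, where $W\subset[0,G]$ has length $s$. TW have $W=[0,s]$. We condition on the number $m$ of observations, which are then independent and identically distributed. Until Section \ref{sec5}, the unit of time is $G$. Hence $G=1$, and $s$ stands for $s/G$.

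Let $X$ have density $f$ and distribution function $F$. With uniform births and the FGM copula, the population density is
\begin{equation}\label{fgm}
f(x)\,[1+\vth(1-2F(x))(1-2t)],\qquad x>0,\ 0\le t\le1 .
\end{equation}
The hypothesis $H_0$ states that $F(x)=F_\theta(x):=1-e^{-\theta x}$. With $\eta:=(\theta,\vth)$, the density \eqref{fgm} then becomes
\[
f_\eta(x,t):=\theta e^{-\theta x}[1+\vth\psi_\theta(x,t)],\qquad \psi_\theta(x,t):=(2e^{-\theta x}-1)(1-2t).
\]
We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item The parameter space is $\Theta=[\theta_1,\theta_2]\times[-\bar\vth,\bar\vth]$, with $0<\theta_1<\theta_2$ and $0<\bar\vth<1$.
\item A level $\alpha\in(0,1/3)$ and an age range $J=[x_0,x_1]$ with $0<x_0<x_1<1$ are fixed.
\item The study is short: $s\le s_0$ for a sufficiently small $s_0\in(0,x_0]$.
\end{enumerate}
The number $s_0$ and the positive constants $c,C$ depend only on $\Theta$, $J$ and $\alpha$. The constants may change from line to line, and $\asymp$ means equality up to such constants. We fix $\theta_0:=(\theta_1+\theta_2)/2$, $\eta_0:=(\theta_0,0)$ and $\psi:=\psi_{\theta_0}$.

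High ages are never observed, so we compare distributions conditionally on $J$. Put $F(J):=F(x_1)-F(x_0)$, $F(x|J):=(F(x)-F(x_0))/F(J)$ and
\[
d(F):=\inf_{\theta\in[\theta_1,\theta_2]}\ \sup_{x\in J}|F(x|J)-F_\theta(x|J)| .
\]
Let $\mathcal A(\delta)$ consist of all models $(F,\vth)$ of the form \eqref{fgm} with $d(F)\ge\delta$, $|\vth|\le\bar\vth$ and $F(J)\ge\kappa_0:=\frac12\min_\theta F_\theta(J)$. No smoothness of $f$ is required.

One inequality is used repeatedly. Suppose that the logarithm of the ratio of two densities $p,p'$ takes values in an interval of length $\omega$. By Hoeffding's lemma, their Kullback-Leibler divergence is at most $\omega^2/8$. By Pinsker's inequality, every test $\varphi$ based on $m$ observations then satisfies
\begin{equation}\label{tv}
|\E_p\varphi-\E_{p'}\varphi|\le\sqrt m\,\omega/4 .
\end{equation}

\section{Power for uniform births}\label{sec3}

In this section $W=[0,s]$. We write $P_\eta$ for the law of an observation under $H_0$, and $P_0:=P_{\eta_0}$.

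\subsection{An age effect that imitates dependence}

Under $P_0$ and given $X=x$, the variable $T$ is uniform on $[0,1]\cap[x-s,x]$. Let $\bar t(x)$ be the midpoint of this interval, and put $a_0(x):=\psi(x,\bar t(x))$ and $R:=\psi-a_0$. Since $\psi$ is affine in $t$, with slope at most $2$ in absolute value,
\begin{equation}\label{resid}
\E_0[R\,|\,X]=0,\qquad |R|\le s .
\end{equation}
Let $F^\vth$ have the density $\theta_0e^{-\theta_0x}(1+\vth a_0(x))$ on $[0,1+s]$. The remaining mass, which is positive for small $\vth$, is placed at higher ages.

\begin{lemma}\label{twin}
For $0<\vth\le c$, the independent model $(F^\vth,0)$ lies in $\mathcal A(c\vth)$.
\end{lemma}
\begin{proof}
On $J$ we have $a_0(x)=(2e^{-\theta_0x}-1)(1+s-2x)$, and so
\[
a_0''(x)=2\theta_0e^{-\theta_0x}[\theta_0(1+s-2x)+4].
\]
Hence $|a_0''|\ge c$ on a fixed subinterval of $J$, for all $s\le s_0$. Split it into three equal parts, with probabilities $\pi_1,\pi_2,\pi_3$ conditional on $J$. Every exponential law has $\pi_1\pi_3=\pi_2^2$.

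Under $F^\vth$, the values $\pi_i$ of $F_{\theta_0}$ are multiplied by $1+\vth\bar a_i$ and renormalized. Here the $\bar a_i$ are averages of $a_0$ against translates of one weight function, so that $|\bar a_1-2\bar a_2+\bar a_3|\ge c$. Therefore $|\pi_1\pi_3-\pi_2^2|\ge c\vth-C\vth^2$. The left side is Lipschitz in the Kolmogorov distance, which gives $d(F^\vth)\ge c\vth$. Finally, $F^\vth(J)\ge\kappa_0$ for $\vth\le1/2$.
\end{proof}

By \eqref{resid}, the models $(F^\vth,0)$ and $(F_{\theta_0},\vth)$ give the same law to the observed lifespan. They also have the same observation probability, so that knowing the latent sample size does not help to separate them.

\subsection{The best attainable power}

The cohort $t=1/2$ has lifespan density $f$, whatever $\vth$ is. The following weight extrapolates linearly to this cohort:
\[
w(x,y):=1+\frac{12}{s^2}\Big(x-\frac{1+s}2\Big)\Big(y-\frac s2\Big).
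\]

\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Algorithm 1:} Weighted univariate test
\begin{enumerate}[nosep]
\item Compute $\hat K(x):=m^{-1}\sum_{j=1}^m w(X_j,Y_j)\one\{x_0\le X_j\le x\}$ for $x\in J$.
\item Minimize $\sup_{x\in J}|\hat K(x)-\beta F_\theta(x|J)|$ over $\beta\in\mathbb R$ and $\theta\in[\theta_1,\theta_2]$.
\item Reject if the minimum exceeds $r_m:=16/(\alpha s\sqrt m)$.
\end{enumerate}
\rule{\linewidth}{0.5pt}

\begin{theorem}\label{th1}
Assume \textup{(A1)--(A3)}, uniform births and $W=[0,s]$. For every $m$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Algorithm 1 has level $\alpha$, and power at least $1-\alpha$ on $\mathcal A(C/(s\sqrt m))$.
\item Every test of level $\alpha$ has power at most $2\alpha$ at some point of $\mathcal A(c\min\{1,1/(s\sqrt m)\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The observation probability $\pi_{\rm obs}$ under \eqref{fgm} is at most $2s$. Define
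\[
K(x):=s\,(F(x)-F(x_0))/\pi_{\rm obs}.
\]
For $x\in J$, the date $y$ ranges over all of $[0,s]$. The bracket in \eqref{fgm} is an affine function $L(y)$ with $L(x-1/2)=1$, and
\[
\frac1s\int_0^sw(x,y)L(y)\dt y=L(s/2)+\Big(x-\frac{1+s}{2}\Big)L'=L(x-1/2).
\]
Thus $\E\hat K=K$. As $|w|\le4/s$, symmetrization and Doob's inequality give $\E\sup_J|\hat K-K|\le16/(s\sqrt m)$. So $\sup_J|\hat K-K|\le r_m$ with probability at least $1-\alpha$. Under $H_0$, $K$ is a multiple of $F_\theta(\cdot|J)$, which proves the level.

In general $K=K(x_1)F(\cdot|J)$ with $K(x_1)\ge\kappa_0/2$. If $K$ is uniformly within $\varepsilon$ of $\beta F_\theta(\cdot|J)$, then $|K(x_1)-\beta|\le\varepsilon$, and therefore $K(x_1)d(F)\le2\varepsilon$. Hence
\begin{equation}\label{sep}
\inf_{\beta,\theta}\ \sup_J|K-\beta F_\theta(\cdot|J)|\ge\kappa_0\,d(F)/4 .
\end{equation}
The power is at least $1-\alpha$ once the right side exceeds $2r_m$.

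(b) The log-ratio of the observed densities under $(F_{\theta_0},\vth)$ and $(F^\vth,0)$ is $\log(1+\vth\psi)-\log(1+\vth a_0)$. For $\vth\le1/2$, it is at most $2\vth s$ in absolute value. Take $\vth=c\min\{1,1/(s\sqrt m)\}$ and apply \eqref{tv} and Lemma \ref{twin}.
\end{proof}

\subsection{Power of the Kolmogorov-Smirnov test}

For $z=(x,t)\in[0,2]\times[0,1]$, let $\one_z$ be the indicator of $[0,x]\times[0,t]$. Let $\mathbb P_m$ be the empirical law and $\hat\eta\in\Theta$ the maximum likelihood estimator. After cancelling the square root of the estimated observation probability, the test of TW rejects if
\begin{equation}\label{ks}
\sqrt m\,\sup_z|\mathbb P_m\one_z-P_{\hat\eta}\one_z|>\xi(\hat\eta,s).
\end{equation}
To describe $\xi$, let $g_z$ be the residual of $\one_z$ after projection in $L_2(P_\eta)$ on the constants and the two scores. Let $\mathbb H_{\eta,s}$ be the centred Gaussian process with covariance $\E_\eta[g_zg_{z'}]$. Then $\xi(\eta,s)$ is the $(1-\alpha)$-quantile of $\Vert\mathbb H_{\eta,s}\Vert_\infty$, which TW approximate by simulation.

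For interior $\eta$, the process in \eqref{ks} equals $\sqrt m\,\mathbb P_mg_z+o_P(1)$ uniformly in $z$, and it converges weakly to $\mathbb H_{\eta,s}$ (TW, Theorem 1; van der Vaart, 1998, Theorem 19.23 and its proof).

\begin{theorem}\label{th2}
Assume \textup{(A1)--(A3)}, uniform births and $W=[0,s]$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every $m$, the test \eqref{ks} has power at least $1-\alpha$ on $\mathcal A(C/(s^2\sqrt m))$.
\item For each $s$, there is a sequence of alternatives in $\mathcal A(c/(s^2\sqrt m))$ along which the upper limit of its power, as $m\to\infty$, is at most $2\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first control the critical values. Both margins of $P_\eta$ have densities bounded by $C$, so that
\[
\E|\mathbb H_{\eta,s}(z)-\mathbb H_{\eta,s}(z')|^2\le C|z-z'|,\qquad \mathbb H_{\eta,s}(0)=0 .
\]
By Kolmogorov's criterion, these Gaussian processes form a tight family of continuous processes. Hence $\xi\le C$, and convergence of covariances implies convergence in law. The norm of a nonzero centred Gaussian element has a distribution function that is log-concave and strictly between $0$ and $1$ on $(0,\infty)$. It is thus continuous and strictly increasing there, and quantiles converge as well. In particular, $\xi$ is continuous in $\eta$.

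(a) Let $I\subset J$ be an interval with left endpoint $x'$ and length at most $s/2$. The rectangles $I\times(x'-s/2,x'-s/4]$ and $I\times(x'-s/4,x']$ are observable. Call their probabilities $\pi_1,\pi_2$, and put $t_1:=x'-3s/8$. Since \eqref{fgm} is affine in $t$, the increment of $K$ over $I$ equals
\[
4\pi_1+16\,(1/2-t_1)(\pi_2-\pi_1)/s .
\]
At most $C/s$ such intervals make up $[x_0,x]$. So $K(x)$ is a linear combination of quadrant probabilities. The coefficients do not depend on the model, and their absolute values sum to at most $C/s^2$. By \eqref{sep}, the true law $P$ satisfies
\[
\sup_z|P\one_z-P_\eta\one_z|\ge cs^2d(F)\qquad\text{for all }\eta\in\Theta .
\]
Quadrants form a Vapnik-Chervonenkis class, so $\E\sup_z|\mathbb P_m\one_z-P\one_z|\le C/\sqrt m$. Together with $\xi\le C$, this proves (a).

(b) As $s\to0$, $P_0$ converges weakly to a law with positive density on the diagonal $x=t$. The functions $1,x,\psi$ span the constants and the scores at $\eta_0$, and they are linearly independent on the diagonal. Their Gram matrices are therefore uniformly invertible for $s\le s_0$. Consequently,
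\[
g_z=\one_z-\beta_{0,z}-\beta_{1,z}x-\beta_{2,z}\psi\qquad\text{with }|\beta_{2,z}|\le C,
\]
and $\mathbb H_{\eta_0,s}$ converges in law to a nonzero Gaussian process as $s\to0$. There is thus an $\varepsilon>0$ such that, for all $s\le s_0$,
\begin{equation}\label{anti}
P\big(\Vert\mathbb H_{\eta_0,s}\Vert_\infty\ge\xi(\eta_0,s)-\varepsilon\big)\le2\alpha .
\end{equation}

Fix $s$ and $\tau>0$, and consider the alternatives $(F^{\tau/\sqrt m},0)$. They are contiguous to $P_0$, with score $\tau a_0$ up to a constant. The critical value hence tends to $\xi(\eta_0,s)$ in probability. By Le Cam's third lemma, the limit process acquires the drift $\tau\E_0[g_za_0]$. As $g_z$ is orthogonal to $\psi$, \eqref{resid} gives
\[
-\E_0[g_za_0]=\E_0[g_zR]=\E_0[\one_zR]-\beta_{2,z}\E_0[R^2].
\]
The indicator $\one_z$ equals $\one\{X\le\min(x,t)\}$ unless $t<X\le t+s$, an event of probability at most $Cs$. By \eqref{resid} again, both terms on the right are at most $Cs^2$ in absolute value. For $\tau=c/s^2$, the drift is therefore bounded by $\varepsilon$. Now apply \eqref{anti} and Lemma \ref{twin}.
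\end{proof}

\section{Power for unspecified births}\label{sec4}

\subsection{Local age effects and study schedules}

We keep $f_\eta(\cdot,t)$ as the hypothetical lifespan density of cohort $t$, and let only the cohort sizes vary. The birth density is proportional to $e^{b(t)}$, with unknown $b$ in the set $\mathcal B$ of $1$-Lipschitz functions with $b(0)=0$. The model of TW is $b=0$. An alternative adds an age effect common to all cohorts, so that the observed density is
\begin{equation}\label{local}
p_{\eta,b,a}(x,t)\propto f_\eta(x,t)\exp\{b(t)+a(x)/\sqrt m\},\qquad t\in[0,1],\ x-t\in W,
\end{equation}
with $a$ bounded and measurable. The hypothesis is $a=0$. We measure $a$ by
\[
\Vert a\Vert_J:=\inf_{\deg P\le2}\ \sup_{u\in J}\Big|\int_{x_0}^ua(x)\dt x-P(u)\Big| ,
\]
the infimum being over polynomials.

This is the local form of $d$. The middle cohort has a lifespan law $F_m$ with density proportional to $e^{-\theta x+a(x)/\sqrt m}$. For interior $\theta$, Taylor expansion shows that $\lim\sqrt m\,d(F_m)$ is comparable to the infimum of $\sup_u|\int_{x_0}^u(a-l)e^{-\theta x}\dt x|$ over affine $l$. Integration by parts makes this comparable to $\Vert a\Vert_J$.

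The \emph{detection radius} $\rho(W)$ is the infimum of all $r$ for which tests $\varphi_m$ exist with
\begin{align*}
&\limsup_m\ \sup_{\eta,b}\ \E_{\eta,b,0}\,\varphi_m\le\alpha,\\
&\liminf_m\ \inf_{\eta,b}\ \E_{\eta,b,a}\,\varphi_m\ge1-\alpha\quad\text{whenever }\Vert a\Vert_J\ge r .
\end{align*}
A small distance $\delta$ thus corresponds to a sample size of order $\rho(W)^2\delta^{-2}$.

Let $\mathcal W_k(s)$ consist of the unions of $k$ non-overlapping intervals in $[0,1]$ with total length $s$. The intervals may abut and may differ in length. Their left endpoints are $y_1<\dots<y_k$.

\subsection{Two lower bounds}

The first lower bound confounds age with dependence and births together.

\begin{lemma}\label{lcop}
For $W\in\mathcal W_k(s)$, we have $\rho(W)\ge c\big/\sup_{y\in W}|y-y_1||y-y_k|$.
\end{lemma}
\begin{proof}
Interpolate $\log$ linearly at $e^{\theta_0y_1}$ and $e^{\theta_0y_k}$, using the tangent if $k=1$. This gives $y=\beta_0+\beta_1e^{\theta_0y}+r(y)$ with $|r(y)|\le C|y-y_1||y-y_k|$. Since $t=x-y$,
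\[
\psi(x,t)=\underbrace{(2+4\beta_0-4x)e^{-\theta_0x}}_{=:a^*(x)}+\underbrace{4\beta_1e^{-\theta_0t}+2t-1}_{=:b^*(t)}+4r(y)e^{-\theta_0x}.
\]
The functions $1,x,e^{-\theta_0x},xe^{-\theta_0x}$ are linearly independent on $J$. Hence $\Vert a^*\Vert_J\ge c$, whatever $\beta_0$ is.

Compare the alternative $(\eta_0,0,\tau a^*)$ with the null point $\eta=(\theta_0,\tau/\sqrt m)$, $b=\tau(b^*(0)-b^*)/\sqrt m$, which is admissible for large $m$. Up to a constant, the log-ratio of the densities is $4\tau r(y)e^{-\theta_0x}/\sqrt m+O(1/m)$. For $\tau=c/\sup_W|r|$, inequality \eqref{tv} bounds the limiting power by $2\alpha<1-\alpha$.
\end{proof}

The second bound uses oscillating age effects. If all study dates are almost whole periods of the oscillation apart, it looks like a fluctuation of the births. Let $\nZ{\cdot}$ be the distance to the nearest integer, and put
\[
\Delta(\omega):=\sup_{y\in W}\nZ{\omega(y-y_1)},\qquad\omega_0:=\lceil6/(x_1-x_0)\rceil .
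\]

\begin{lemma}\label{llac}
If $\omega_1\ge\omega_0$ and $\omega_{j+1}\ge4\omega_j$ for $1\le j<N$, then
\[
\rho(W)\ge c\Big(\sum_{j=1}^N[\omega_j\Delta(\omega_j)]^{-4/3}\Big)^{3/4}.
\]
\end{lemma}
The proof is in Appendix \ref{appA}.

\subsection{Construction of tests}

Norms and inner products now refer to the uniform law $\lambda$ of $(t,y)$ on $[0,1]\times W$, with $x=t+y$. Relative to $\lambda$, all null densities lie between $c$ and $C$. Let $\nabla$ be the projection that subtracts the conditional mean given $t$. Both $\eta$-derivatives of $\log f_\eta$ lie in the span of $1$, $x$ and
\[
\chi_1:=\frac{xe^{-\theta x}(1-2t)}{1+\vth\psi_\theta},\qquad \chi_2:=\frac{\psi_\theta}{1+\vth\psi_\theta}.
\]
Let $\Pi_\eta$ project on the orthogonal complement of $x,\chi_1,\chi_2$ and all functions of $t$. We call positive numbers $\kappa=(\kappa_i)$ \emph{weights for} a projection $\Pi$ if there are linear functionals $\Lambda_i$ with
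\[
\sum_i\Lambda_i(a)^2\le\Vert\Pi a\Vert^2\quad\text{and}\quad\Vert a\Vert_J\le\sum_i\kappa_i|\Lambda_i(a)|\qquad\text{for all bounded }a .
\]

\begin{lemma}\label{ltest}
If $\kappa$ are weights for every $\Pi_\eta$, $\eta\in\Theta$, then $\rho(W)\le C\Vert\kappa\Vert_{4/3}$.
\end{lemma}

The test is a weighted quadratic statistic, given in Appendix \ref{appB}. To find weights, we compare deaths of one cohort at different dates. Call $v$ a \emph{lag} if $v+[0,s/8]\subset W$. The next lemma is proved in Appendix \ref{appC}.

\begin{lemma}\label{llag}
There is a constant $h_0>0$ with the following property. Let $k\le4$ and $W=\bigcup_{j\le k}[y_j,y_j+s/k]\in\mathcal W_k(s)$ with $y_1=0$. Let $h$ be a lag with $\max(y_k,s/4)\le h\le h_0$. Put
\[
\Delta_q:=\max_j\nZ{qy_j/h}+\min(1,qs/h),\qquad\Sigma:=\sum_{q\ge1}(q\Delta_q)^{-4/3}.
\]
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item There are weights for $\nabla$ with $\Vert\kappa\Vert_{4/3}\le C(h^{-1}+h\Sigma^{3/4})$.
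\item If $h'\in(0,h/2]$ is a lag, then $\Vert\nabla(a+\beta_1\chi_1+\beta_2\chi_2)\Vert\ge c\,h'h\,|\beta|$ for all $\eta\in\Theta$, $\beta=(\beta_1,\beta_2)$ and bounded $a$.
\end{enumerate}
\end{lemma}

\subsection{The optimal schedule}

\begin{theorem}\label{th3}
Under \textup{(A1)--(A3)}, the detection radius in model \eqref{local} satisfies
\[
\inf_{W\in\mathcal W_k(s)}\rho(W)^2\asymp
\begin{cases}
s^{-4},&k=1,\\ s^{-2},&k=2,\\ \log(1/s),&k=3,\\ 1,&k\ge4 .
\end{cases}
\]
For $k=1$, the order is attained by $W=[0,s]$.
\end{theorem}
\begin{proof}
Write $L:=\log(1/s)$.

\emph{Lower bounds.} The supremum in Lemma \ref{lcop} is at most $s^2$ for $k=1$, at most $s$ for $k=2$, and at most $1$ for every $k$. This settles $k\neq3$.

For $k=3$, put $h:=y_3-y_1$ and $\gamma:=(y_2-y_1)/h$. Lemma \ref{lcop} gives $\rho\ge c(h+s)^{-2}$, which suffices if $h\le\sqrt s$. Otherwise $\rho\ge ch^{-2}$, and we construct frequencies for Lemma \ref{llac}.

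Start with $Q_1:=\sqrt{h/s}\ge s^{-1/4}$. Given $Q_j\ge1$, Dirichlet's approximation theorem provides an integer $q_j\in[1,Q_j]$ with $\nZ{q_j\gamma}\le1/Q_j$. Put $Q_{j+1}:=q_j/4$ and $r_j:=Q_j/q_j\ge1$. Stop at the first $N$ with $Q_{N+1}<1$. Then
\[
2\sum_{j\le N}r_j^{4/3}\ge\sum_{j\le N}\log(4r_j)=\log(Q_1/Q_{N+1})\ge L/4 .
\]
In reverse order, the frequencies $\omega=\omega_0q_j/h$ meet the conditions of Lemma \ref{llac}. Since $Q_j^2\le h/s$, they satisfy
\[
\Delta(\omega)\le\omega_0(\nZ{q_j\gamma}+q_js/h)\le2\omega_0/Q_j,\qquad\text{so that}\quad\omega\Delta(\omega)\le C/(hr_j).
\]
Hence $\rho\ge chL^{3/4}$. Combining both bounds gives $\rho^3\ge ch^{-2}(hL^{3/4})^2=cL^{3/2}$.

\emph{Upper bounds.} As intervals may abut, we need only $k\le4$. We use periods of length $s/k$ with the following start dates and lags.
\begin{center}
\begin{tabular}{clccc}
\toprule
$k$ & start dates & $h$ & $h'$ & bound on $\Sigma^{3/4}$\\ \midrule
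1 & $0$ & $s/2$ & $s/8$ & $C$\\
2 & $0,\ h$ & $h_0$ & $s/8$ & $C/s$\\
3 & $0,\ (\sqrt2-1)h,\ h$ & $L^{-1/4}$ & $(\sqrt2-1)h$ & $CL^{3/4}$\\
4 & $0,\ \gamma_1h,\ \gamma_2h,\ h$ & $h_0$ & $\gamma_1h$ & $C$\\
\bottomrule
\end{tabular}
\end{center}
We check the last column. For $k=1$ we have $\Delta_q\ge1$, and for $k=2$ we have $\Delta_q\ge s$.

For $k=3$, use $\nZ{q\sqrt2}\ge1/(4q)$. The points $0$ and $q\sqrt2$, $Q\le q<2Q$, are thus $1/(8Q)$-separated modulo one. Each dyadic block contributes at most $2Q^{-4/3}\sum_{i\ge1}(8Q/i)^{4/3}\le C$ to $\Sigma$. There are at most $CL$ blocks below $1/s$, and $\Delta_q\ge1$ beyond.

For $k=4$, draw $(\gamma_1,\gamma_2)$ uniformly from $[0,1]^2$. The expectation of $\max_i\nZ{q\gamma_i}$ to the power $-4/3$ does not depend on $q$, and it is finite because $4/3<2$. So for almost every pair, $\Sigma$ is bounded uniformly in $s$. Fix such a pair with $0<\gamma_1<\gamma_2<1/2$.

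Next we show that every $\chi=\beta_1\chi_1+\beta_2\chi_2$ has an age effect $a_\chi$, linear in $\beta$, with
\begin{equation}\label{imit}
\sup|a_\chi|\le C|\beta|,\qquad\Vert\nabla(\chi-a_\chi)\Vert\le Ch'h|\beta| .
\end{equation}
For $k\ne2$, take $a_\chi(x):=\int_0^x\chi_x(u,\min(u,1))\dt u$, where $\chi_x:=\partial\chi/\partial x$. Then $|\chi_x-a_\chi'|\le Cy|\beta|$ at $x=t+y$. As $W\subset[0,2h]$ and $h'\asymp h$, \eqref{imit} follows.

For $k=2$, let $a_\chi$ be linear on $[0,h]$ and constant beyond $1+h$, with $a_\chi(0)=0$ and
\[
a_\chi(t+h)=a_\chi(t)+\chi(t+h,t)-\chi(t,t),\qquad0\le t\le1 .
\]
The recursion has a bounded number of steps, so $a_\chi$ is $C|\beta|$-Lipschitz. For each $t$, the function $\chi-a_\chi$ has equal values at $y=0$ and $y=h$. It therefore varies by at most $Cs|\beta|$ on $W$, which gives \eqref{imit}.

Finally, write $\Pi_\eta a=\nabla(a+\beta_0x+\chi)$, with coefficients linear in $a$, and put $\tilde a:=a+\beta_0x+a_\chi$. Lemma \ref{llag}(b) and \eqref{imit} give
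\[
h'h|\beta|\le C\Vert\Pi_\eta a\Vert,\qquad\Vert\nabla\tilde a\Vert\le C\Vert\Pi_\eta a\Vert,\qquad\Vert a\Vert_J\le\Vert\tilde a\Vert_J+C|\beta| .
\]
Apply the functionals of Lemma \ref{llag}(a) to $\tilde a$, and add $h'h\beta_1$ and $h'h\beta_2$. After rescaling by a constant, we obtain weights for $\Pi_\eta$ that do not depend on $\eta$. Lemma \ref{ltest} yields
\[
\rho(W)\le C\big(h^{-1}+h\Sigma^{3/4}+(h'h)^{-1}\big).
\]
For the four schedules, this is at most $Cs^{-2}$, $Cs^{-1}$, $CL^{1/2}$ and $C$.
\end{proof}

All birth densities in the lower bounds are smooth and tend to the uniform density. Stronger smoothness assumptions on the births would therefore not change the orders.

\section{Example: Enterprise lifespans in Germany}\label{sec5}

We return to years. TW report $G=24$, $s=3$ and $m=55{,}279$, with the estimates $\theta=0.08172$ and $\vth=0.10256$. Two finite-sample statements follow from these numbers alone.

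First, consider uniform births. Given the observed lifespan, the fitted density of $T$ is proportional to $1+\gamma(t-\bar t)$ on an interval of length $l\le s$, where $|\gamma|\le2\vth/(G(1-\vth))$. The map $t\mapsto t+\frac\gamma2[(t-\bar t)^2-l^2/4]$ makes this law uniform. It moves $t$ by at most
\[
\frac{\vth s^2}{4G(1-\vth)}<0.0108\text{ years}.
\]
So shifting each life in the calendar by less than four days turns a sample from the fitted model into an exact sample from the independent, non-exponential model $(F^\vth,0)$, built with $\theta_0=\theta$.

Second, let the births vary. Put $u(x,t):=\log[1+\vth(2e^{-\theta x}-1)(1-2t/G)]$. Its mixed derivative satisfies $0\le u_{xt}\le M:=4\vth\theta/(G(1-\vth)^2)$. Let $t^*(x)$ be the point of $[0,G]$ nearest to $x-s/2$, and define
\[
a(x):=\int_0^xu_x(v,t^*(v))\dt v,\qquad b(t):=u(t+s/2,t)-a(t+s/2).
\]
On the observable region,
\[
u(x,t)-a(x)-b(t)=\int_{t+s/2}^x[u_x(v,t)-u_x(v,t^*(v))]\dt v\in[-Ms^2/8,\,0].
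\]
Consider the independent population with birth density proportional to $e^{b(t)}$ and lifespan density proportional to $e^{-\theta x+a(x)}$. Its log-density falls more than 16\% faster at age $1.5$ than at age $13.5$. By \eqref{tv}, the rejection probabilities of any test under this population and under the fitted one differ by at most
\[
\sqrt m\,Ms^2/32<0.115 .
\]
A 5\% test of either population hence has power below 16.5\% against the other. This applies in particular to every test of independence that is valid for unspecified margins. It does not contradict the rejection reported by TW, which concerns their joint hypothesis.

\section{Conclusion}

For short studies, the bivariate KS test with maximum likelihood estimates loses a factor of order $(G/s)^2$ in worst-case sample size within its own model. A second factor $(G/s)^2$ is caused by the unknown copula parameter, and no test avoids it. With unspecified births, only a change of schedule improves on $(G/s)^4$.

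The results have limits. They give orders, and the critical value in Algorithm 1 is conservative. Theorems \ref{th2}(b) and \ref{th3} let $m\to\infty$ for fixed $s$. The distance ignores ages outside $J$, and we have treated only the FGM family. Finally, the model contains no effect of calendar time on closures, an assumption that matters more when the study periods lie far apart.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. \emph{Scand. J. Statist.} 33, 293--306.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.

Emura, T., Konno, Y. and Michimae, H. (2015). Statistical inference based on the nonparametric maximum likelihood estimator under double-truncation. \emph{Lifetime Data Anal.} 21, 397--418.

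Escanciano, J. C. and de U\~na-\'Alvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: Maximum mean discrepancy over regular functionals. arXiv:2602.08108.

Holford, T. R. (2006). Approaches to fitting age-period-cohort models with unequal intervals. \emph{Stat. Med.} 25, 977--993.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.} 28, 239--253.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32, 1781--1804.

Moreira, C. and de U\~na-\'Alvarez, J. (2010). A semiparametric estimator of survival for doubly truncated data. \emph{Stat. Med.} 29, 3147--3159.

Moreira, C., de U\~na-\'Alvarez, J. and Braekers, R. (2021). Nonparametric estimation of a distribution function from doubly truncated data under dependence. \emph{Comput. Statist.} 36, 1693--1720.

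Moreira, C., de U\~na-\'Alvarez, J. and Van Keilegom, I. (2014). Goodness-of-fit tests for a semiparametric model under random double truncation. \emph{Comput. Statist.} 29, 1365--1379.

Toparkus, A.-M. and Wei{\ss}bach, R. (2025a). Testing truncation dependence: The Gumbel-Barnett copula. \emph{J. Statist. Plann. Inference} 234.

Toparkus, A.-M. and Wei{\ss}bach, R. (2025b). A Kolmogorov-Smirnov-type test for dependently double-truncated data. arXiv preprint, October 2025.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wei{\ss}bach, R. and Wied, D. (2022). Truncating the exponential with a uniform distribution. \emph{Statist. Papers} 63, 1247--1270.

Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge University Press.
\par\endgroup

\appendix
\section{Proof of Lemma \ref{llac}}\label{appA}

Put $a_j(x):=\sin(2\pi\omega_jx)/\Delta(\omega_j)$. For numbers $\beta_j\ge0$ and signs $\sigma_j$, let $a_\sigma:=\sum_j\sigma_j\beta_ja_j$.

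\emph{Every $a_\sigma$ is far from the hypothesis.} Any interval of length $4/(3\omega)$ contains an interval of length $1/(3\omega)$ on which $\cos(2\pi\omega u)\ge1/2$, and one on which $\cos(2\pi\omega u)\le-1/2$. Since $\omega_{j+1}\ge4\omega_j$, such intervals can be nested. So any interval of length $4/(3\omega_1)$ contains a point at which all $\cos(2\pi\omega_ju)$ have prescribed signs and absolute values at least $1/2$.

The range $J$ contains four disjoint intervals of this length. Hence a primitive of $a_\sigma$ is alternately at least $r$ and at most $-r$ at four successive points, where
\[
r:=\frac1{4\pi}\sum_j\frac{\beta_j}{\omega_j\Delta(\omega_j)} .
\]
A quadratic polynomial cannot change sign three times, so $\Vert a_\sigma\Vert_J\ge r$.

\emph{The mixture is hard to detect.} Put $u_j(t,y):=a_j(t+y)-a_j(t+y_1)$. For fixed $y\in W$, this is the imaginary part of $z_je^{2\pi i\omega_jt}$ with $|z_j|\le2\pi$. The Gram matrix of these exponentials on $[0,1]$ has off-diagonal entries of modulus at most $1/(\pi|\omega_j-\omega_l|)$, and hence bounded row sums. The covariance matrix $S$ of the $u_j$ under $p_0:=p_{\eta_0,0,0}$ therefore has operator norm at most $C$. For $\Gamma_{jl}:=\beta_j\beta_lS_{jl}$, the Frobenius norm satisfies
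\[
\Vert\Gamma\Vert_F^2\le\sum_j\beta_j^4\sum_lS_{jl}^2\le C\sum_j\beta_j^4 .
\]
Combine $\eta_0$ and $a_\sigma$ with $b(t)=(a_\sigma(y_1)-a_\sigma(t+y_1))/\sqrt m$, which lies in $\mathcal B$ for large $m$. The resulting densities $p_\sigma\propto p_0\exp(\sum_j\sigma_j\beta_ju_j/\sqrt m)$ satisfy
\[
\int\frac{p_\sigma p_{\sigma'}}{p_0}\dt\lambda=1+\frac{\sigma^{\rm T}\Gamma\sigma'}m+O(m^{-3/2}).
\]
Mix the $m$-fold products uniformly over $\sigma$. The second moment of the likelihood ratio tends to $\E\exp(\sigma^{\rm T}\Gamma\sigma')$, with independent random sign vectors. Since $\cosh v\le e^{v^2/2}$, replacing them in turn by standard normal vectors can only increase this expectation. For $\Vert\Gamma\Vert_F<1$, it is thus at most
\[
\det(I-\Gamma^2)^{-1/2}\le(1-\Vert\Gamma\Vert_F^2)^{-1/2}.
\]
If $\Vert\beta\Vert_4\le c$, the total variation distance from the null is eventually at most $\alpha$. The limiting average power is then at most $2\alpha<1-\alpha$, so that $\rho(W)\ge r$. Maximizing $r$ over $\Vert\beta\Vert_4\le c$ proves the lemma. \qed

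\section{Proof of Lemma \ref{ltest}}\label{appB}

The map $\Pi_\eta a\mapsto(\Lambda_i(a))_i$ extends to a contraction from $L_2(\lambda)$ to $\ell_2$ that vanishes on the kernel of $\Pi_\eta$. Hence $\Lambda_i(a)=\langle\phi_{\eta,i},a\rangle$, with $\phi_{\eta,i}$ in the range of $\Pi_\eta$ and
\begin{equation}\label{bessel}
\sum_i\langle\phi_{\eta,i},u\rangle^2\le\Vert u\Vert^2,\qquad\Big\Vert\sum_i\beta_i\phi_{\eta,i}\Big\Vert^2\le\sum_i\beta_i^2 .
\end{equation}
Split the sample into three parts of size $m':=\lfloor m/3\rfloor$. Stochastic orders below are for fixed $W$ and $a$, and are uniform in $(\eta,b)$.

\emph{Nuisance estimates.} From the first part, we obtain estimates with
\[
|\hat\eta-\eta|=O_P(m^{-1/2}),\qquad\sup|\hat b-b|=o_P(1).
\]
By contiguity, it suffices to show this for $a=0$. Let $\hat\eta$ maximize the conditional likelihood of the $Y_j$ given the $T_j$, which is free of $b$. Put $\ell_\eta:=\log f_\eta$. At $t=1/2$, we have $\partial_x\ell_\eta=-\theta$ and $\partial_x\partial_t\ell_\eta=4\vth\theta e^{-\theta x}$. In the interior of the observable region, both derivatives are determined by $\nabla\ell_\eta$. So the smooth map $\eta\mapsto\nabla\ell_\eta$ and its derivative are injective.

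By compactness, the conditional Kullback-Leibler divergence is at least $c_W|\eta-\eta'|^2$, with $c_W>0$ depending on $W$ but not on $b$. The conditional log-likelihood is also uniformly Lipschitz in $\eta$. These two properties give the rate $m^{-1/2}$, with uniform constants (van der Vaart, 1998, Theorem 5.52 and Corollary 5.53). We round $\hat\eta$ to a finite $1/m$-net of $\Theta$, which avoids questions of measurability.

Choose $\hat b$ from a finite $1/m$-net of $\mathcal B$, minimizing the Kolmogorov distance between the fitted and the empirical law of $T$. Given $\eta$, this law determines $b$, and it is continuous on the compact set $\Theta\times\mathcal B$. Hence $\hat b$ is uniformly consistent.

\emph{The statistic.} Let $p$ be the true density and $\hat p:=p_{\hat\eta,\hat b,0}$, both relative to $\lambda$. Put $\phi_i:=\phi_{\hat\eta,i}$. Let $Z_i$ be $\sqrt m$ times the average of $\phi_i/\hat p$ over the second part, and define $Z_i'$ likewise from the third. Set
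\[
U:=\sum_iw_iZ_iZ_i',\qquad w_i:=\kappa_i^{2/3}\Big/\Big(\sum_l\kappa_l^{4/3}\Big)^{1/2},
\]
so that $\sum_iw_i^2=1$. We now condition on the first part.

The mean of $Z_i$ is $\mu_i=\langle\phi_i,\sqrt m\,p/\hat p\rangle$. We have $p/\hat p=\gamma(t)\exp(\ell_\eta-\ell_{\hat\eta}+a/\sqrt m)$ with $\sup|\gamma-1|=o_P(1)$. In the supremum norm, therefore,
\[
\sqrt m\,p/\hat p=\sqrt m\,\gamma(t)+\sqrt m(\eta-\hat\eta)^{\rm T}\dot\ell_{\hat\eta}+a+o_P(1).
\]
The first two terms are orthogonal to every $\phi_i$. By \eqref{bessel}, $\sum_i(\mu_i-\langle\phi_i,a\rangle)^2=o_P(1)$. The mean $\nu:=\sum_iw_i\mu_i^2$ of $U$ is thus $o_P(1)$ under the hypothesis. In general, the Cauchy-Schwarz inequality and $\sum_i\kappa_i^2/w_i=\Vert\kappa\Vert_{4/3}^2$ give
\[
\sqrt\nu\ge\Vert a\Vert_J/\Vert\kappa\Vert_{4/3}-o_P(1).
\]
For large $m$ we have $p/\hat p^2\le C$. By \eqref{bessel}, the covariance operator of $(Z_i)$ then has norm at most a constant $C_1$. Since $(Z_i)$ and $(Z_i')$ are independent,
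\[
\operatorname{Var}U\le C_1^2\sum_iw_i^2+2C_1\sum_iw_i^2\mu_i^2\le C_1^2+2C_1\nu .
\]
The same bound, applied to the tails, shows that the series $U$ converges in $L_2$.

Reject if $U>2C_1/\sqrt\alpha$. By Chebyshev's inequality, the asymptotic level is at most $\alpha$. The asymptotic power is at least $1-\alpha$ once $\Vert a\Vert_J\ge C\Vert\kappa\Vert_{4/3}$. \qed

\section{Proof of Lemma \ref{llag}}\label{appC}

Let $h_0\le\min(1/2,1-x_1)$. Every $y_j$ and every $v\in[0,s/8]$ is a lag not exceeding $h$.

\subsection{Part (a)}

Put $D_va(x):=a(x+v)-a(x)$. For a lag $v$ and $y\in[0,s/8]$, the value $D_va(t+y)$ is the difference of $\nabla a$ at $(t,y+v)$ and at $(t,y)$. Integrating the square over $t$ and $y$ gives
\begin{equation}\label{diff}
\int_{x_0}^1(D_va)^2\dt x\le C\Vert\nabla a\Vert^2 .
\end{equation}
Move the origin of the ages to $x_0$, and let $N:=\lceil(x_1-x_0)/h\rceil$. Then $Nh\asymp1$, and \eqref{diff} covers $[0,Nh]$. Define
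\[
\bar a(r):=\frac1N\sum_{j=0}^{N-1}a(r+jh),\qquad\hat a_q:=\frac1h\int_0^h\bar a(r)e^{-2\pi iqr/h}\dt r .
\]
By Jensen's inequality, $h^{-1}\int_0^h(D_v\bar a)^2\le C\Vert\nabla a\Vert^2$ for every lag $v\le h$. For $r\in[0,h)$, the $h$-periodic extension of $\bar a|_{[0,h)}$ has the increment
\[
D_v\bar a(r)-\one\{r+v\ge h\}\,D_h\bar a(r+v-h)
\]
between $r$ and $r+v$. Parseval's identity now yields $\sum_q|\hat a_q|^2\nZ{qv/h}^2\le C\Vert\nabla a\Vert^2$. Apply this to $v=y_j$, and also average it over $v\in[0,s/8]$. The result is
\begin{equation}\label{four}
\sum_{q\ge1}\Delta_q^2|\hat a_q|^2\le C\Vert\nabla a\Vert^2 .
\end{equation}

Next put $B(u):=\int_0^ua-(u/h)\int_0^ha$, so that $B(u+h)-B(u)=\int_0^uD_ha$. Let $M$ be the supremum of the absolute value of this difference over $u\in[0,Nh]$. With the Fourier coefficients $e_q$ of $D_ha$ on $[0,Nh]$, we have
\[
M\le C\sum_{q\in\mathbb Z}\frac{|e_q|}{1+|q|},\qquad\sum_q|e_q|^2\le C\Vert\nabla a\Vert^2 .
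\]
Let $\bar B(r):=N^{-1}\sum_{j<N}B(r+jh)$. For $r\in[0,h]$ and $j<N$, we have $|B(r+jh)-\bar B(r)|\le NM$ and
\[
\bar B(r)-\bar B(0)=\int_0^r(\bar a-\hat a_0)+\frac rh\,[\bar B(h)-\bar B(0)].
\]
The last bracket is at most $M$ in absolute value. Integrating the Fourier series of $\bar a$ termwise, we obtain
\[
\Vert a\Vert_J\le\sup_{[0,Nh]}|B-\bar B(0)|\le\frac Ch\sum_{q\in\mathbb Z}\frac{|e_q|}{1+|q|}+h\sum_{q\ge1}\frac{\Delta_q|\hat a_q|}{q\Delta_q}.
\]
As functionals, take the real and imaginary parts of $e_q$ and $\Delta_q\hat a_q$, multiplied by a small constant. With \eqref{four}, this proves (a).

\subsection{Part (b)}

Let $\chi:=\beta_1\chi_1+\beta_2\chi_2$. We first show that its mixed derivative satisfies
\begin{equation}\label{nondeg}
\int_0^{1/2}\chi_{xt}(t,t)^2\dt t\ge c|\beta|^2 .
\end{equation}
Write $\zeta:=1-2t$, $\Psi:=1+\vth\psi_\theta$ and $g(x):=\beta_1xe^{-\theta x}+\beta_2(2e^{-\theta x}-1)$. Then $\chi=g\zeta/\Psi$ and $\chi_{xt}=-2(g'\Psi-2g\Psi_x)/\Psi^3$. On the diagonal, $e^{\theta t}(g'\Psi-2g\Psi_x)$ has the form $A_0(t)+A_1(t)e^{-\theta t}$, with polynomials $A_1$ and
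\[
A_0(t)=[\beta_1(1-\theta t)-2\theta\beta_2](1-\vth\zeta)-4\vth\theta\beta_2\zeta .
\]
If the integral in \eqref{nondeg} vanishes, then $A_0\equiv0$. The coefficient of $t^2$, or of $t$ when $\vth=0$, gives $\beta_1=0$. The value at $t=1/2$ then gives $\beta_2=0$. Compactness of $\Theta$ and of the unit circle proves \eqref{nondeg}.

For a function $u(x,t)$, put $D_vu(x,t):=u(x+v,t)-u(x,t)$. For $t\in[0,1/2]$ and $y\in[0,s/8]$, define
\[
Vu(t,y):=\int_0^hD_{h'}u(t+r+y,t+r)\dt r-\int_0^{h'}D_hu(t+r+y,t+r)\dt r .
\]
This involves only differences within a cohort, at dates in $W$. By Minkowski's inequality, the root mean square of $Vu$ over $(t,y)$ is at most $Ch\Vert\nabla u\Vert$.

If $u$ is an age effect with primitive $A$, both integrals equal $D_hD_{h'}A(t+y)$. Thus $Va=0$. For $\chi$, we find
\begin{align*}
V\chi(t,y)&=\int_0^h\!\!\int_0^{h'}\big[\chi_x(t+y+r+r',t+r)-\chi_x(t+y+r+r',t+r')\big]\dt r'\dt r\\
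&=\tfrac12h'h(h-h')\,\chi_{xt}(t,t)+O(h'h^3|\beta|),
\end{align*}
uniformly in $\eta$, because the integrand equals $(r-r')\chi_{xt}(t,t)+O(h^2|\beta|)$. By \eqref{nondeg} and $h'\le h/2$, the root mean square of $V(a+\chi)$ is at least $ch'h^2|\beta|$ if $h_0$ is small enough. Dividing by $Ch$ proves (b). \qed

\end{document}
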